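# A second moment proof of asymptotic normality for the smooth conditional quantile frontier estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martins-Filho and Yao [2008. Journal of Econometrics 143, 317–333] estimate the $\alpha$-frontier by inverting a kernel estimator of a conditional distribution. Their main theorem asserts $\sqrt n$ asymptotic normality for $0<\alpha<1$ when the bandwidth satisfies $nh_n^2\to\infty$ and $nh_n^4=O(1)$. We give a short proof from two variance bounds, the Cauchy–Schwarz inequality and the classical central limit theorem. It covers this whole bandwidth range, kernels that change sign, and every root of the estimating equation. The distributional assumptions are weaker than the original ones: outputs are bounded, have little mass near zero, and have a conditional density that is positive and Lipschitz near the quantile. We also find that the published bias constant omits a contribution from the frontier. The published statement follows unchanged when $nh_n^4\to0$ or when that contribution vanishes. An example shows that the correction is needed when $h_n=n^{-1/4}$.

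*JEL classification:* C14

*Keywords:* Conditional quantile; Nonparametric frontier; Kernel smoothing; Bahadur representation

## 1. Introduction

A production frontier gives the largest output $Y$ attainable from a vector of inputs $X$. Estimators that envelop the data can be moved arbitrarily far by a single observation. For this reason Aragon et al. (2005) studied the $\alpha$-frontier $q_\alpha(x)$, the $\alpha$-quantile of $Y$ given $X\le x$, which they estimated by an empirical quantile. Martins-Filho and Yao (2008), henceforth MY, smoothed this estimator in the output direction, following Nadaraya (1964) and Azzalini (1981). Their main result, Theorem 2, is a central limit theorem for the smooth estimator.

The difficulty is that the estimator solves a random equation, which must be controlled at a random point. MY do this with two uniform convergence results. The first, for the distribution estimator, rests on a covering argument and Bernstein's inequality. The second, for the density estimator, rests on a lemma from their earlier work. The mean value theorem and Liapounov's theorem then give the limit law.

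Other routes are known. If the kernel is nonnegative, the estimated distribution is monotone, and an event about its quantile can be rewritten as an event about its value at a fixed point. See Serfling (1980, Section 2.3.3) for this device and Ralescu and Sun (1993) for the limit theory of smoothed quantiles with such kernels. That argument is short, but it does not give MY's theorem, whose kernels may change sign. For signed kernels, Dattner et al. (2016) and Fernandes et al. (2021), working in related models, again use uniform convergence of a density estimator. When $nh_n^2\to\infty$, such convergence can also be deduced from a Kolmogorov type bound on the empirical distribution (Nadaraya, 1965). Alternatively, one can combine weak convergence of the smoothed empirical process (van der Vaart, 1994) with the functional delta method. Each of these approaches to signed kernels depends on a maximal inequality or a functional limit theorem.

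We show that neither is needed. The centered density estimator has squared $L^2$ norm $O_p((nh_n)^{-1})$. By the Cauchy–Schwarz inequality, its integral over any interval of length $\ell$, random or not, is at most $\sqrt\ell$ times its $L^2$ norm. For $\ell$ of order $n^{-1/2}$ this bound is of order $n^{-1/2}(nh_n^2)^{-1/4}$, which is negligible under exactly the condition $nh_n^2\to\infty$ that MY impose. This one inequality yields consistency, the rate of convergence and the linearization.

The ingredients are classical. The integrated variance bound is textbook material (Tsybakov, 2009, Section 1.2), and our use of Cauchy–Schwarz is the one-dimensional Sobolev embedding. The way the remainder is absorbed is standard for estimating equations (Huber, 1967; van der Vaart, 1998, Theorem 5.21), and the moment expansions are of the kind given by Azzalini (1981). What we contribute is their combination in place of uniform convergence, together with a correction to MY's bias constant.

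Section 2 sets out the estimator and the assumptions. Section 3 states the results and relates them to MY's statement, and Section 4 concludes. All proofs are in Appendix A.

## 2. Stochastic model and estimation

### 2.1. $\alpha$ frontier estimator

Let $\{(X_i,Y_i)\}_{i=1}^n$ be a sample of $(X,Y)\in\Re_+^d\times\Re_+$. Fix $x\in\Re_+^d$ and $\alpha\in(0,1)$. With inequalities between vectors read by coordinates, put

$$p=P(X\le x),\qquad H(y)=P(X\le x,\,Y\le y),\qquad \delta_i=I(X_i\le x).$$

The $\alpha$-frontier at $x$ is $q=q_\alpha(x)=\inf\{y:H(y)\ge\alpha p\}$. For a kernel $K$ and a nonrandom bandwidth $h=h_n>0$, define

$$\hat p=\frac1n\sum_{i=1}^n\delta_i,\qquad \hat\varphi(y)=\frac1{nh}\sum_{i=1}^n\delta_iK\Big(\frac{y-Y_i}{h}\Big),\qquad \hat H(y)=\int_0^y\hat\varphi(s)\,ds.$$

MY's estimator $\hat q=q_{\alpha,n}(x)$ is a positive solution of

$$\hat H(\hat q)=\alpha\hat p.\tag{1}$$

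There may be several solutions, and we allow any measurable choice among them. If there is none, or if $\hat p=0$, the value of $\hat q$ is arbitrary.

### 2.2. Assumptions

**Assumption C1.** The observations are independent and identically distributed, $0\le Y\le M$ for a constant $M$, $p>0$, and $H$ has a density $\varphi$.

**Assumption C2.** $K$ is bounded, measurable and symmetric, vanishes outside $[-B_K,B_K]$, and integrates to one.

**Assumption C3.** $\varphi$ is Lipschitz in a neighborhood of $q$, and $a=\varphi(q)>0$.

**Assumption C4.** (a) $nh^2\to\infty$ and $nh^4=O(1)$; (b) $\sqrt n\,H(hB_K)\to0$.

Condition C4(b) is there only because the integral defining $\hat H$ starts at zero. As in MY, we write

$$\kappa(z)=\int_{-\infty}^zK(u)\,du,\qquad \sigma_K^2=\int u^2K(u)\,du,\qquad \sigma_\kappa=\int u\,\kappa(u)K(u)\,du.$$

For comparison we recall *MY's assumptions*, in which $g$ denotes the nondecreasing production frontier.

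- (A1) The sample is independent and identically distributed, with compact support $\Psi^*$ and joint density $0<f<B_f$ on $\Psi^*$.
- (A2) $K$ satisfies C2 and is Lipschitz on its support.
- (A3) On $\Psi^*$, $f$ is continuous and is Lipschitz in $y$ with constant $m_f$. The conditional density of $Y$ given $X\le x$ is positive at its quantiles. The joint distribution function is twice continuously differentiable in the interior of $\Psi^*$.
- (A4) For $y\le y'$ in a compact subset of $(0,\infty)$, the set $\{t\le x:y\le g(t)\le y'\}$ has Lebesgue measure at most $m_g(y'-y)$.

Their theorem also requires $p>0$, C4(a), and $\min_{\{i:X_i\le x\}}Y_i\ge hB_K$ for all large $n$. As in their proofs, the support fills the region under the frontier. We use this only at output levels $y$ near $q$, where it gives

$$\varphi(y)=\int_{S(y)}f(t,y)\,dt,\qquad S(y)=\{t\le x:g(t)\ge y\},\tag{2}$$

with $t$ ranging over the support of $X$.

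Three relaxations are needed for these assumptions to be mutually compatible, and we adopt them throughout. We take $\Psi^*$ to be the closed support. We require positivity in A3 only for $\alpha<1$, since A1 and A4 force the conditional density to vanish at $g(x)$. Finally, we allow the support to stay away from $y=0$, as the lower bound on the $Y_i$ intends.

## 3. Asymptotic characterization of the estimator

### 3.1. Asymptotic properties

The main result rests on Lemmas 1 and 2 of the Appendix. The first treats Eq. (1) at the fixed point $q$, and the second carries us from $q$ to $\hat q$. Define

$$b_n=\frac1a\int\big[H(q)-H(q-hu)\big]K(u)\,du,\qquad v_n^2=\frac{\alpha(1-\alpha)p-2h\sigma_\kappa a}{a^2}+o(h),\tag{3}$$

where the $o(h)$ term is arbitrary.

**Theorem 1.** *Assume C1–C4. Then (1) has a solution with probability tending to one, and every choice of solution satisfies*

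$$\hat q-q-b_n=\frac1{an}\sum_{i=1}^n\delta_i\big(\alpha-I(Y_i\le q)\big)+o_p(n^{-1/2}).\tag{4}$$

*Consequently,*

$$v_n^{-1}\sqrt n\,(\hat q-q-b_n)\xrightarrow{d}N(0,1).\tag{5}$$

*Moreover $b_n=O(h^2)$, and if $\varphi'(q)$ exists then*

$$b_n=-\tfrac12h^2\sigma_K^2\,\frac{\varphi'(q)}a+o(h^2).\tag{6}$$

Two comments are in order. First, (5) uses only the limit of $v_n^2$. The term of order $h$ is retained because, as in MY, it describes the variance of the smoothed linear approximation to $\hat q$. Lemma 3 verifies this, although the proof of Theorem 1 does not need it.

Second, (4) is a representation of the type introduced by Bahadur (1966), so the joint limit law considered in MY's Theorem 3 needs no further work. Suppose C1–C4 hold at $x^1,\dots,x^r$, with corresponding quantities $q_l$, $a_l$ and $b_{n,l}$. By (4) and the multivariate central limit theorem, the vector with entries $\sqrt n(\hat q_l-q_l-b_{n,l})$ converges to $N(0,Q)$, where

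$$Q_{lm}=\frac{E\big[I(X\le x^l)I(X\le x^m)(\alpha-I(Y\le q_l))(\alpha-I(Y\le q_m))\big]}{a_la_m}.$$

### 3.2. The original statement and its bias constant

Since $H(q)=\alpha p$ and $\int_{S(q)}f(t,q)\,dt=a$, the sequence $v_n$ in (3) is exactly MY's normalization. Their Theorem 2 states that

$$v_n^{-1}\sqrt n\,(\hat q-q-B_n)\xrightarrow{d}N(0,1),\tag{7}$$

where

$$B_n=-\tfrac12h^2\sigma_K^2\,\frac Aa+o(h^2),\qquad A=\int_{S(q)}\frac{\partial f}{\partial y}(t,q)\,dt.$$

In discussing (7) we presuppose, as they do, that the integrand of $A$ exists almost everywhere. The only difference from (5) and (6) is that $A$ stands in place of $\varphi'(q)$. It is what one obtains by differentiating the integrand in (2) while holding the region $S(y)$ fixed.

**Theorem 2.** *MY's assumptions imply C1–C4, and hence all conclusions of Theorem 1. Under those assumptions:*

(a) *Statement (7) holds if and only if $\sqrt n(b_n-B_n)\to0$. In particular, it holds whenever $nh^4\to0$.*

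(b) *Suppose that $\varphi'(q)$ exists, as it does when $(x,q)$ is interior to $\Psi^*$. Then $\varphi'(q)=A-J$, where*

$$J=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int_{S(q)\setminus S(q+\varepsilon)}f(t,q)\,dt\ \ge0,$$

*and (7) holds if and only if $\sqrt n\,h^2\sigma_K^2J\to0$.*

Thus Theorem 1 gives (7) in every case in which (7) is true, including MY's recommended rate $h\propto n^{-1/3}$. In the remaining cases it supplies the correct centering. Such cases do occur.

**Example.** Let $(X,Y)$ be uniform on the triangle $\{(t,y):0\le t\le2,\ 1\le y\le1+t\}$, so that $f=1/2$ and $g(t)=1+t$. Take $x=1$, $\alpha=3/4$, $h=n^{-1/4}$ and the Epanechnikov kernel, for which $\sigma_K^2=1/5$. MY's assumptions, as read in Section 2.2, are satisfied: $f$ is constant, $g$ has slope one, the joint distribution function is a polynomial inside the triangle, and $Y\ge1$.

Here $\varphi(y)=(2-y)/2$ on $[1,2]$, and therefore

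$$p=\tfrac14,\qquad q=\tfrac32,\qquad a=\tfrac14,\qquad \varphi'(q)=-\tfrac12,\qquad A=0,\qquad v_n^2\to\tfrac34.$$

It follows that $\sqrt n\,b_n\to1/5$ while $\sqrt n\,B_n\to0$. By (5), the left side of (7) converges to $N\big(2/(5\sqrt3),\,1\big)$.

The term $J$ is lost in the proof of MY's Lemma 1(a). The lower order terms there are shown to converge, but not at the rate $o(h^2)$, and the inputs with $|g(t)-q|\le hB_K$ contribute at order $h^2$.

## 4. Summary

When $nh^2\to\infty$, the integrated variance of the kernel density estimator is enough to linearize the smooth $\alpha$-frontier estimator. Under C1–C4, which are weaker than MY's assumptions, this reduces asymptotic normality to the classical central limit theorem, without any monotonicity of the estimated distribution. The variance expression of MY is confirmed. In their bias expression $A$ should be replaced by $\varphi'(q)$, a change that can affect the limit law only if $nh^4\not\to0$.

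## Appendix A. Proofs

Throughout, $c$ denotes a constant that does not depend on $n$. By C2, $\kappa$ is bounded, equals $0$ on $(-\infty,-B_K]$ and equals $1$ on $[B_K,\infty)$. Put

$$U_n=\frac1n\sum_{i=1}^n\delta_i\big(\alpha-I(Y_i\le q)\big),\qquad V_n=\frac1n\sum_{i=1}^n\delta_i\Big(\alpha-\kappa\Big(\frac{q-Y_i}h\Big)\Big),\qquad L_n=\frac1n\sum_{i=1}^n\delta_i\,\kappa\Big(\frac{-Y_i}h\Big),$$

and let $W_n=\alpha\hat p-\hat H(q)=V_n+L_n$. Since $H(q)=\alpha p$, the classical central limit theorem gives

$$\sqrt n\,U_n\xrightarrow{d}N\big(0,\alpha(1-\alpha)p\big).\tag{8}$$

**Lemma 1.** *Assume C1–C4. Then* (a) *$b_n=O(h^2)$, and (6) holds if $\varphi'(q)$ exists;* (b) *$L_n=o_p(n^{-1/2})$ and $W_n=ab_n+U_n+o_p(n^{-1/2})=O_p(n^{-1/2})$.*

**Proof.** (a) By C3, $H(q)-H(q-hu)=ahu+O(h^2)$ uniformly in $|u|\le B_K$. If $\varphi'(q)$ exists, the remainder is $-\frac12\varphi'(q)h^2u^2+o(h^2)$. Integrate against $K$ and use $\int uK(u)\,du=0$.

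(b) By C4(b), $E|L_n|\le cH(hB_K)=o(n^{-1/2})$. Since $\kappa((q-Y)/h)=\int I(Y\le q-hu)K(u)\,du$, we have $E(V_n-U_n)=EV_n=ab_n$. The summands of $V_n-U_n$ are independent and bounded, and they vanish unless $\delta_i=1$ and $|Y_i-q|\le hB_K$. Hence

$$n\operatorname{Var}(V_n-U_n)\le c\,\big[H(q+hB_K)-H(q-hB_K)\big]\to0,$$

and Chebyshev's inequality gives the expansion of $W_n$. Its order follows from (a), (8) and $nh^4=O(1)$. □

**Lemma 2.** *Assume C1, C2 and C4(a). Let $\varphi_h(y)=E\hat\varphi(y)=\int\varphi(y-hu)K(u)\,du$ and $D_n=\int(\hat\varphi-\varphi_h)^2$. Then $\sqrt n\,D_n=o_p(1)$ and, once $2hB_K\le1$,*

$$\Big|\int_q^y(\hat\varphi-\varphi_h)\Big|\le\sqrt{D_n\min\{|y-q|,\,M+1\}}\qquad\text{for all }y.$$

**Proof.** By Fubini's theorem and independence,

$$ED_n=\int\operatorname{Var}\hat\varphi(y)\,dy\le\frac1{nh^2}\,E\int K^2\Big(\frac{y-Y}h\Big)dy=\frac1{nh}\int K^2.$$

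So $E(\sqrt n\,D_n)\le c(nh^2)^{-1/2}\to0$. The stated bound is the Cauchy–Schwarz inequality, because $\hat\varphi$ and $\varphi_h$ vanish outside $[-hB_K,M+hB_K]$. □

**Proof of Theorem 1.** The function $\hat H$ is continuous, vanishes at $0$, and equals $\hat p-L_n$ for large $y$. Since $\hat p\to p>0$ and $L_n\to0$ in probability, we have $0<\alpha\hat p<\hat p-L_n$ with probability tending to one. On that event (1) has a solution. Any solution satisfies $\int_q^{\hat q}\hat\varphi=W_n$, so Lemma 2 gives

$$\Big|\int_q^{\hat q}\varphi_h-W_n\Big|\le\sqrt{D_n\min\{|\hat q-q|,\,M+1\}}.\tag{9}$$

We use (9) twice, once with each term of the minimum.

*Consistency.* By (9) and the two lemmas, $\int_q^{\hat q}\varphi_h=o_p(1)$. Since $H$ is uniformly continuous,

$$\int_q^y\varphi_h=\int\big[H(y-hu)-H(q-hu)\big]K(u)\,du\to H(y)-H(q)$$

uniformly in $y$. Therefore $H(\hat q)-H(q)=o_p(1)$. As $H$ is nondecreasing, and strictly increasing near $q$, it follows that $\hat q-q=o_p(1)$.

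*Linearization.* By C3, $\varphi_h(y)\to a$ as $(y,h)\to(q,0)$. Consistency then gives $\int_q^{\hat q}\varphi_h=(a+o_p(1))(\hat q-q)$. Put $T_n=\sqrt n(\hat q-q)$ and multiply (9) by $\sqrt n$ to obtain

$$\big|(a+o_p(1))T_n-\sqrt n\,W_n\big|\le\big(\sqrt n\,D_n\big)^{1/2}|T_n|^{1/2}\le o_p(1)\,(1+|T_n|).$$

Since $a>0$ and $\sqrt n\,W_n=O_p(1)$, this shows first that $T_n=O_p(1)$, and then that $aT_n=\sqrt n\,W_n+o_p(1)$. By Lemma 1(b), this is (4). Now (5) follows from (8) and $v_n^2\to\alpha(1-\alpha)p/a^2$. The claims about $b_n$ are Lemma 1(a). □

**Proof of Theorem 2.** A1 and A2 give C1 and C2, and A3 gives $a>0$. For $y<y'$ near $q$, (2) together with A1, A3 and A4 yields

$$|\varphi(y')-\varphi(y)|\le\int_{S(y')}|f(t,y')-f(t,y)|\,dt+\int_{S(y)\setminus S(y')}f(t,y)\,dt\le\Big(m_f\prod_{j=1}^dx_j+B_fm_g\Big)(y'-y).$$

This proves C3. The event $\min_{\{i:X_i\le x\}}Y_i\ge hB_K$ has probability $(1-H(hB_K))^n$, which by hypothesis tends to one. Hence $nH(hB_K)\to0$, and C4(b) follows.

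(a) The left sides of (7) and (5) differ by the nonrandom quantity $v_n^{-1}\sqrt n(b_n-B_n)$, which proves the equivalence. Since $|\partial f/\partial y|\le m_f$, the integral $A$ is finite and $b_n-B_n=O(h^2)$. Thus $nh^4\to0$ suffices.

(b) At interior points $\varphi'(q)=H''(q)$ exists by A3. For small $\varepsilon>0$, (2) gives

$$\frac{\varphi(q+\varepsilon)-\varphi(q)}\varepsilon=\int_{S(q+\varepsilon)}\frac{f(t,q+\varepsilon)-f(t,q)}\varepsilon\,dt-\frac1\varepsilon\int_{S(q)\setminus S(q+\varepsilon)}f(t,q)\,dt.$$

As $\varepsilon\downarrow0$, the sets $S(q+\varepsilon)$ increase to $S(q)$ up to a null set, by A4. The first integrand is bounded by $m_f$, so the first integral tends to $A$ by dominated convergence. Hence the limit $J$ exists and equals $A-\varphi'(q)$. By (6), $b_n-B_n=\frac12h^2\sigma_K^2J/a+o(h^2)$. Since $\sqrt n\,h^2=O(1)$, the claim follows from (a). □

**Lemma 3.** *Under C1–C4, $\hat q-q=V_n/a+o_p(n^{-1/2})$ and*

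$$n\operatorname{Var}(V_n)=\alpha(1-\alpha)p-2h\sigma_\kappa a+O(h^2).$$

*Also $2\sigma_\kappa=\int\kappa(1-\kappa)$, which is positive if $K\ge0$.*

**Proof.** The first claim restates $aT_n=\sqrt n\,W_n+o_p(1)$, because $W_n-V_n=L_n=o_p(n^{-1/2})$. Integration by parts gives

$$\int\kappa(1-\kappa)=-\int uK(u)\big(1-2\kappa(u)\big)\,du=2\sigma_\kappa.$$

If $K\ge0$, then $\kappa$ increases continuously from $0$ to $1$, so this integral is positive. Finally, put $k=\kappa((q-Y_1)/h)$. The identity $(\alpha-k)^2=\alpha(1-\alpha)-(1-2\alpha)(\alpha-k)-k(1-k)$ yields

$$E\big[\delta_1(\alpha-k)^2\big]=\alpha(1-\alpha)p-(1-2\alpha)ab_n-h\int\kappa(u)\big(1-\kappa(u)\big)\varphi(q-hu)\,du.$$

Subtract the squared mean $(ab_n)^2$, and use $b_n=O(h^2)$ and $\varphi(q-hu)=a+O(h)$ for $|u|\le B_K$. □

## References

Aragon, Y., Daouia, A., Thomas-Agnan, C., 2005. Nonparametric frontier estimation: a conditional quantile-based approach. Econometric Theory 21, 358–389.

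Azzalini, A., 1981. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68, 326–328.

Bahadur, R.R., 1966. A note on quantiles in large samples. Annals of Mathematical Statistics 37, 577–580.

Dattner, I., Reiß, M., Trabs, M., 2016. Adaptive quantile estimation in deconvolution with unknown error distribution. Bernoulli 22, 143–192.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. Journal of Business and Economic Statistics 39, 338–357.

Huber, P.J., 1967. The behavior of maximum likelihood estimates under nonstandard conditions. In: Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 1, pp. 221–233.

Martins-Filho, C., Yao, F., 2008. A smooth nonparametric conditional quantile frontier estimator. Journal of Econometrics 143, 317–333.

Nadaraya, E.A., 1964. Some new estimates for distribution functions. Theory of Probability and its Applications 9, 497–500.

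Nadaraya, E.A., 1965. On non-parametric estimates of density functions and regression curves. Theory of Probability and its Applications 10, 186–190.

Ralescu, S.S., Sun, S., 1993. Necessary and sufficient conditions for the asymptotic normality of perturbed sample quantiles. Journal of Statistical Planning and Inference 35, 55–64.

Serfling, R.J., 1980. Approximation Theorems of Mathematical Statistics. Wiley, New York.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

van der Vaart, A.W., 1994. Weak convergence of smoothed empirical processes. Scandinavian Journal of Statistics 21, 501–504.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.
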